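# How Long Must Sampled Trajectories Be? Minimax Exponents for Non-parametric Verification of Unknown Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety requirements on stochastic systems involve long or unbounded horizons, while the experiments available for checking them are often short. This paper determines how the length of the sampled trajectories affects the best possible accuracy of verification. We observe $n$ trajectories of $r$ steps of an unknown $d$-dimensional system, and estimate the probability of an until specification with any horizon larger than $r$. For systems whose conditional density is Lipschitz in the current state, we prove that the minimax error is $n^{-\rho+o(1)}$ with
$$\rho=\min\Big\{\frac12,\ \frac{r+1}{d+2}\Big\}.$$
Trajectories of $\lceil d/2\rceil$ steps are necessary and sufficient for the Monte Carlo rate $n^{-1/2}$, however long the horizon is. We obtain the exponent for every Hölder smoothness in the current and the next state. Under the assumptions for which existing non-parametric abstractions have the guarantee $O(n^{-1/(d+3)})$, it equals $\min\{1/2,(3r+7)/(d+10)\}$. The upper bound is non-asymptotic, is polynomial in the horizon, and covers unbounded until under an exit-time condition. The lower bound rests on systems whose multi-step correlations cancel across spatial scales.

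## 1 Introduction

When no model of a safety-critical system is available, its temporal properties must be checked from data. If whole executions can be sampled, counting the successful ones gives error $O(n^{-1/2})$ in every dimension. Often, however, an experiment lasts only a few steps, and the long-term behavior has to be assembled from short pieces.

The non-parametric framework of Zhang and Soudjani [1], which extends [2], uses the shortest possible pieces. It draws $n$ states uniformly, generates one successor of each, and estimates the conditional density function (CoDF) and its Lipschitz constant (LC). These estimates define an interval Markov decision process (IMDP). The guarantee stated in [1] covers bounded horizons. It is the sum of a discretization error and a statistical error of order $n^{-1/(d+3)}$.

The sample generator of that framework could equally be applied $r$ times in a row. For fixed $r$, this multiplies the number of transitions by a constant, and the LC still cannot be estimated faster than $n^{-1/(d+3)}$ (Proposition A.2). We ask whether the satisfaction probability becomes easier to estimate, and by exactly how much. There are three challenges:

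(i) exploiting states that lie on a common trajectory without learning a density in dimension $(r+1)d$;

(ii) controlling the error over horizons much longer than $r$;

(iii) proving a lower bound when all intermediate states are observed.

The main contribution is the exact minimax exponent. Let the CoDF have smoothness $\alpha\ge0$ in the current state and $\beta\ge0$ in the next state, with $\lambda:=\max\{\alpha,\beta\}>0$. Define
$$s:=\alpha+\beta+(r-1)\lambda,\qquad \rho:=\min\Big\{\frac12,\ \frac{s+\alpha+\beta}{d+2\alpha+2\beta}\Big\}.\tag{1.1}$$
Theorem 3.4 gives an estimator with error $O(n^{-\rho})$. Theorem 4.4 shows that no larger exponent is possible, for every non-degenerate reach-avoid specification and every horizon $T>r$. Thus each additional observed step raises the exponent by $\lambda/(d+2\alpha+2\beta)$ until it reaches $1/2$, which happens exactly when $s\ge d/2$. For $\rho=1/2$ the bounds match up to a constant. For $\rho<1/2$ they match up to a factor $n^{o(1)}$, which we do not determine.

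**Organization.** Section 2 formulates the problem. Section 3 constructs the estimator and bounds its error. Section 4 proves the lower bound. Section 5 evaluates the result on standard classes, and Section 6 concludes. The appendix treats a fixed initial state and the LC.

**Related Work.** Finite abstractions of systems with a Lipschitz CoDF have error linear in the horizon and the cell diameter [3]. Their data-driven versions are surveyed in [4]. Banse et al. [5] introduce abstractions that remember several past cells and bound their total variation error, given an infinitely long output sequence.

Closest to our estimator are the Galerkin methods with Mori–Zwanzig memory of Cao et al. [6] and Lorpaiboon et al. [7]. The latter estimate reach-avoid probabilities from short trajectories and show numerically that memory reduces the required trajectory length. The recursion (3.2) and its truncation come from this literature. We add a fine-scale correction and a minimax analysis.

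That correction follows the theory of non-linear integral functionals [8, 9], and in particular the truncation of cubic terms in [10, 11]. For $r=1$, (1.1) is the known exponent for bilinear functionals with a known design [11, 12]. Our contribution is the dependence on $r$, for all horizons. The lower bounds in [9, 12] perturb at a single scale. Ours superposes many scales, weighted by the coefficients of Smolyak's sparse-grid formula [13, 14].

In reinforcement learning, Fonteneau et al. [15] join one-step transitions into artificial trajectories under Lipschitz assumptions. Kallus and Uehara [16] obtain root-$n$ policy evaluation when the nuisance functions can be estimated fast enough, and Chen and Qi [17] give minimax rates for the whole value function. Jia et al. [18] compare trajectory data with transition data under general function approximation. To our knowledge, no earlier work gives the minimax exponent for smooth transition densities as a function of the trajectory length.

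## 2 Preliminaries and Problem Statement

We consider a discrete-time stochastic system that is autonomous or runs under a fixed stationary policy. Its state $X_0,X_1,\dots$ is a Markov chain on $\mathcal S=[0,1]^d$ with an unknown, jointly measurable CoDF $f(y|x)$. We allow $\int_{\mathcal S}f(y|x)\,dy\le1$. The missing mass goes to an absorbing failure state, at which all functions are set to zero.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal S)$, and also use $\|\cdot\|$ for the operator norm. The volume of a set $A\subseteq\mathcal S$ is $|A|$, and $[z^i]$ extracts a coefficient of a formal power series.

### 2.1 Smoothness of the Conditional Density

Fix $C_f>1$. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, call a function $g$ on $[0,1]$ *$\alpha$-smooth* if $|g^{(k)}(u)-g^{(k)}(u')|\le C_f|u-u'|^{\alpha-k}$ for all $u,u'$. For $\alpha=0$ no condition is imposed.

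**Assumption 1.** **(a)** $f\le C_f$. **(b)** With all other variables fixed, $f(y|x)$ is $\alpha$-smooth in each coordinate of $x$ and $\beta$-smooth in each coordinate of $y$.

Let $\mathcal F$ denote the class of these CoDFs. The Lipschitz class of [3] corresponds to $(\alpha,\beta)=(1,0)$. Assumption 1 of [1] implies ours with $(\alpha,\beta)=(3,2)$.

**Running Example.** Let $X_{k+1}=g(X_k)+w_k$, where $g$ is unknown and $w_k$ has independent Laplace coordinates. If $g$ is Lipschitz, we may take $(\alpha,\beta)=(1,1)$. If $g$ is merely measurable, as under a switching controller, we may take $(0,1)$.

### 2.2 Until Specifications

Let $A,B\subseteq\mathcal S$ be disjoint Borel sets and put $O=\mathcal S\setminus(A\cup B)$. The path formula $\psi=A\,\mathcal U^{\le T}B$ requires the state to stay in $A$ until it reaches $B$, within $T$ steps. We allow $T=\infty$. The initial state has a known density $\mu\in L^2(\mathcal S)$, for example the uniform density on an abstract state. With
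$$Kv(x):=\mathbf 1_A(x)\int_{\mathcal S}f(y|x)v(y)\,dy,$$
the satisfaction probability is
$$p_T(f)=\langle\mu,\mathbf 1_B\rangle+\sum_{t=1}^T\theta_t,\qquad\theta_t:=\langle\mu,K^t\mathbf 1_B\rangle.\tag{2.1}$$
For long horizons we use the exit time scale
$$\tau(f):=\inf\Big\{t\ge1:\ \sup_x\mathbb P_x(X_0,\dots,X_{t-1}\in A)\le\tfrac12\Big\}\in\mathbb N\cup\{\infty\}.$$

### 2.3 Problem Formulation

The data are $n$ independent trajectories $(X_0,\dots,X_r)$, each with $X_0$ uniform on $\mathcal S$. The sampling scheme of [1] is the case $r=1$. Given a finite $\bar\tau$, define
$$\mathcal R_n:=\inf_{\hat p}\ \sup_{f\in\mathcal F,\ \tau(f)\le\bar\tau}\big(\mathbb E_f|\hat p-p_T(f)|^2\big)^{1/2},$$
where the infimum is over all estimators. If $T\le r$, weighting each successful trajectory by $\mu(X_0)$ gives $\mathcal R_n\le\|\mu\|n^{-1/2}$.

> **Main Problem.** For $r<T\le\infty$, determine the exponent of $\mathcal R_n$ as a function of $r$, and find the shortest trajectories for which $\mathcal R_n=O(n^{-1/2})$.

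Throughout, $U:=1-2\rho\in[0,1)$. By (1.1),
$$s\ge\alpha+\beta,\qquad s+(\alpha+\beta)U\ge\rho d,\tag{2.2}$$
and the second inequality is an equality when $\rho<1/2$. In particular, $2s\ge\rho d$.

## 3 Main Results

We first show how to estimate products of projected powers of $K$. We then approximate $\theta_t$ using only such products, and finally bound the variance of the resulting estimator. In this section, positive constants $C,c$ depend only on $d,r,\alpha,\beta,C_f$.

### 3.1 Preparation of the Main Results

Partition $\mathcal S$ into dyadic cubes of side $2^{-\ell}$. Let $V_\ell$ be spanned by $\mu$, $\mathbf 1_B$, and all functions $g$ and $\mathbf 1_Ag$, where $g$ is on each cube a polynomial of degree at most $\lceil\lambda\rceil$ in each coordinate. These spaces are nested, and $\dim V_\ell\le C2^{\ell d}$. Let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$.

**Lemma 3.1.** *Let $f\in\mathcal F$ and $\gamma=2^{-1/\tau(f)}\in[1/2,1]$. Then:*

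*(a) $\|K^t\|\le C\gamma^t$ for all $t\ge0$.*

*(b) $\|(I-\Pi_\ell)K\|\le C2^{-\alpha\ell}$ and $\|K(I-\Pi_\ell)\|\le C2^{-\beta\ell}$.*

*(c) For $1\le j\le r$, the statistic $Y_j(u,v):=u(X_0)\mathbf 1\{X_0,\dots,X_{j-1}\in A\}v(X_j)$ of a sampled trajectory has mean $\langle u,K^jv\rangle$ and variance at most $C\|u\|^2\|v\|^2$.*

*Proof.* (a) By Cauchy–Schwarz, $\sup|Kv|\le\sqrt{C_f}\|v\|$. For $t\ge1$, the Markov property gives $\sup K^{t-1}1\le2^{-\lfloor(t-1)/\tau(f)\rfloor}\le2\gamma^t$. Multiplying these bounds proves (a).

(b) On a dyadic cube, let $\mathcal I_i$ be Lagrange interpolation in $x_i$ at $\lceil\lambda\rceil+1$ equally spaced nodes. Its norm on bounded functions is at most $C$, and Taylor's formula gives $|f-\mathcal I_if|\le C2^{-\alpha\ell}$. Since
$$I-\mathcal I_1\cdots\mathcal I_d=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(I-\mathcal I_i),$$
the tensor interpolant $f_\ell$ satisfies $|f-f_\ell|\le C2^{-\alpha\ell}$. The function $\mathbf 1_A\int f_\ell(y|\cdot)v(y)\,dy$ lies in $V_\ell$ and is within $C2^{-\alpha\ell}\|v\|$ of $Kv$. This proves the first bound. Interpolating in $y$ gives $\|(I-\Pi_\ell)K^*\|\le C2^{-\beta\ell}$, which is the second.

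(c) The mean follows from the Markov property. The second moment is $\int u^2K^j(v^2)\le C_f\|u\|^2\|v\|^2$. ∎

A *word* is an operator
$$R_0K^{j_1}R_1K^{j_2}\cdots K^{j_p}R_p,\qquad p\le r+2,\quad1\le j_i\le r,$$
where the $R_i$ are known orthogonal projections of finite rank. A *group* consists of $r+2$ disjoint batches of $m$ trajectories. Given a group, estimate the factor $R_{i-1}K^{j_i}R_i$ by the operator whose bilinear form is the average of $Y_{j_i}(R_{i-1}u,R_iv)$ over batch $i$. Estimate the word by the product of these operators.

For a random operator $\hat H$, define
$$\sigma(\hat H)^2:=\sup_{\|u\|=\|v\|=1}\operatorname{Var}\langle u,\hat Hv\rangle.$$
The quantity $\sigma$ is subadditive, also for dependent operators.

**Lemma 3.2.** *The estimator $\hat H$ of a word is unbiased, and*
$$\sigma(\hat H)^2\le\frac Cm\prod_{i=1}^{p-1}\Big(1+\frac{\operatorname{rank}R_i}{m}\Big).$$

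*Proof.* Let $\hat H_1=H_1+E_1$ and $\hat H_2=H_2+E_2$ be independent, with centered errors $E_1,E_2$. Suppose that $\hat H_2$ maps into a fixed space of dimension $k$. For unit vectors $u,v$, conditioning on $E_2$ and expanding in an orthonormal basis gives
$$\mathbb E\langle u,E_1E_2v\rangle^2\le\sigma(\hat H_1)^2\,\mathbb E\|E_2v\|^2\le k\,\sigma(\hat H_1)^2\sigma(\hat H_2)^2.$$
The terms $E_1H_2$, $H_1E_2$ and $E_1E_2$ are centered and uncorrelated. Hence
$$\sigma(\hat H_1\hat H_2)^2\le\|H_2\|^2\sigma(\hat H_1)^2+\|H_1\|^2\sigma(\hat H_2)^2+k\,\sigma(\hat H_1)^2\sigma(\hat H_2)^2.$$
Every word has norm at most $C$. The claim follows by induction on $p$, starting from Lemma 3.1(c). ∎

### 3.2 Abstraction with Memory and Closeness Guarantee

The rest of this section uses only Lemma 3.1. Since $\theta_t=\langle\mathbf 1_B,(K^*)^t\mu\rangle$, we may pass to adjoints, which exchanges $\alpha$ with $\beta$ and $\mu$ with $\mathbf 1_B$. We therefore assume $\beta\le\alpha$, so that $s=r\alpha+\beta$.

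Fix a level $\ell$, and write $\delta=2^{-\ell}$, $P=\Pi_\ell$, $Q_i=I-\Pi_{\ell+i}$ and $Q=Q_0$. Define
$$G_i:=PK^iP\quad(i\ge0),\qquad M_j:=PK(QK)^{j-1}P\quad(j\ge1).\tag{3.1}$$
Insert $I=P+Q$ between the factors of $K^i$ and sort the terms by the first inserted $P$. This gives the Mori–Zwanzig recursion
$$G_i=\sum_{j=1}^iM_jG_{i-j}\qquad(i\ge1).\tag{3.2}$$
The *abstraction with memory $r$* is defined by $F_0=P$ and $F_i=\sum_{j=1}^{\min\{i,r\}}M_jF_{i-j}$.

Expanding $Q=I-P$ expresses each of $M_1,\dots,M_r$ as a signed sum of at most $2^{r-1}$ words. This fails for $M_{r+1}$, which contains $K^{r+1}$. We therefore approximate the next two memory terms. With $W:=K(QK)^{r-1}P$, $J_1:=\lfloor U\ell\rfloor$ and $J_2:=\lfloor U^2\ell\rfloor$, put
$$\tilde M_{r+1}:=PK(Q-Q_{J_1})W,\qquad\tilde M_{r+2}:=\sum_{i=1}^{J_2}PK(Q_{i-1}-Q_i)K(Q-Q_{J_2-i})W.\tag{3.3}$$
The differences in parentheses are orthogonal projections of finite rank. Expanding $W$ therefore turns both operators into signed sums of words. Our approximation of $\theta_t$ is
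$$\tilde\theta_t:=\langle\mu,F_t\mathbf 1_B\rangle+\sum_{j=r+1}^{r+2}\ \sum_{\substack{i,k\ge0\\i+k=t-j}}\langle F_i^*\mu,\tilde M_jF_k\mathbf 1_B\rangle.$$

**Lemma 3.3.** *If $t\ge1$ and $t\delta^s\le c$ for a sufficiently small $c$, then $\max_{i\le t}\|F_i\|\le C$, $\|\tilde M_{r+1}\|+\|\tilde M_{r+2}\|\le C$, and*
$$|\theta_t-\tilde\theta_t|\le C\|\mu\|\,t^2\delta^{\rho d}.$$

*Proof.* For $j\ge2$ we have $\|M_j\|\le\|KQ\|\|QK\|^{j-1}\le C\delta^\beta(C\delta^\alpha)^{j-1}$. Since $\delta$ is small,
$$\sum_{j>r}\|M_j\|\le C\delta^s,\qquad\sum_{j>r+2}\|M_j\|\le C\delta^{s+2\alpha}\le C\delta^{s+(\alpha+\beta)U}.$$
Also $\|Q_iW\|\le C\delta^{r\alpha}2^{-\alpha i}$. Consequently,
$$\|M_{r+1}-\tilde M_{r+1}\|\le\|KQ_{J_1}\|\,\|Q_{J_1}W\|\le C\delta^{s+(\alpha+\beta)U}.$$
Next,
$$M_{r+2}-\tilde M_{r+2}=PKQ_{J_2}KQW+\sum_{i=1}^{J_2}PK(Q_{i-1}-Q_i)KQ_{J_2-i}W.$$
Because $Q_{i-1}-Q_i=Q(Q_{i-1}-Q_i)Q_{i-1}$, each of these terms has norm at most $C\delta^{s+\alpha}2^{-\alpha J_2}$. Their sum therefore has norm at most $C(\ell+1)\delta^{s+\alpha(1+U^2)}$. The strict inequality $\alpha(1+U^2)>2\alpha U\ge(\alpha+\beta)U$ absorbs the factor $\ell+1$. Setting $\tilde M_j=0$ for $j>r+2$ and using (2.2), we obtain
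$$\sum_{j>r}\|M_j-\tilde M_j\|\le C\delta^{\rho d}.\tag{3.4}$$
In particular, the $\tilde M_j$ are bounded.

Consider the formal power series $G=\sum_iG_iz^i$, $F=\sum_iF_iz^i$, $M^>=\sum_{j>r}M_jz^j$ and $\tilde M=\sum_{j>r}\tilde M_jz^j$, with coefficients acting on $V_\ell$. The two recursions say that $G$ and $F$ are the inverses of $P-\sum_{j\ge1}M_jz^j$ and $P-\sum_{j\le r}M_jz^j$. Hence $G=F+FM^>G$. As $\|G_i\|\le C$, this gives
$$\max_{i\le t}\|F_i\|\le C+Ct\delta^s\max_{i\le t}\|F_i\|,$$
which proves the bound on $F_i$. Iterating the identity once gives
$$G-F-F\tilde MF=F(M^>-\tilde M)F+FM^>FM^>G.$$
By (3.4), the coefficient of $z^t$ on the right has norm at most $Ct\delta^{\rho d}+Ct^2\delta^{2s}$. Finally, $2s\ge\rho d$, and $\theta_t=\langle\mu,G_t\mathbf 1_B\rangle$ because $\mu,\mathbf 1_B\in V_\ell$. ∎

### 3.3 Verification Algorithm and Convergence Rate

Let $c_*>0$ be a sufficiently small constant depending only on $d,r,\alpha,\beta,C_f$.

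**Algorithm 1 (Verification from short trajectories).** For every integer $1\le t\le T$ with $t^3n^{-\rho}\le c_*$, do the following.

1. Put $N=n/t^2$, and choose $\ell$ with $2^{\ell d}\le N<2^{(\ell+1)d}$.
2. Split the data into disjoint groups $0,\dots,2t$ with batch size $m=\lfloor n/((2t+1)(r+2))\rfloor$.
3. From each group $i\ge1$, compute the estimates $\hat M_j^{(i)}$ of $M_j$ for $j\le r$. From group $0$, compute the estimates $\hat M^{(0)}_j$ of $\tilde M_j$ for $j=r+1,r+2$. Each is the signed sum of the estimates of its words.
4. Starting from $\hat v_0=\mathbf 1_B$ and $\hat u_0=\mu$, compute for $1\le i\le t$
$$\hat v_i=\sum_{j=1}^{\min\{i,r\}}\hat M_j^{(i)}\hat v_{i-j},\qquad\hat u_i=\sum_{j=1}^{\min\{i,r\}}\big(\hat M_j^{(t+i)}\big)^*\hat u_{i-j}.$$
5. Set
$$\hat\theta_t=\langle\mu,\hat v_t\rangle+\sum_{j=r+1}^{r+2}\ \sum_{i+k=t-j}\langle\hat u_i,\hat M_j^{(0)}\hat v_k\rangle.\tag{3.5}$$

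Set $\hat\theta_t=0$ for all other $t$, and return $\hat p=\langle\mu,\mathbf 1_B\rangle+\sum_t\hat\theta_t$.

The fine-scale estimates $\hat M_j^{(0)}$ can have large operator norm. For this reason they enter (3.5) linearly and are kept out of the recursion.

**Theorem 3.4 (Upper bound).** *For all $n\ge1$, $T\le\infty$ and $f\in\mathcal F$, Algorithm 1 satisfies*
$$\big(\mathbb E_f|\hat p-p_T(f)|^2\big)^{1/2}\le C\|\mu\|\,\min\{T,\tau(f)\}^4\,n^{-\rho}.$$

*Proof.* Fix a value of $t$ processed by the algorithm. Then $t^2N^{-\rho}\le t^3n^{-\rho}\le c_*$. Thus $N$ is large, $m\ge ctN$, and
$$(t\delta^s)^2\le t^2\delta^{\rho d}\le Ct^2N^{-\rho}\le Cc_*.$$
So Lemma 3.3 applies. Independence of the groups gives $\mathbb E\hat v_i=F_i\mathbf 1_B$. It also gives $\mathbb E\hat u_i=F_i^*\mu$, since the series $F$ is a two-sided inverse. Hence $\mathbb E\hat\theta_t=\tilde\theta_t$, and the bias is at most $C\|\mu\|t^2N^{-\rho}$.

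*Variance of the memory terms.* We have $\operatorname{rank}\Pi_{\ell+i}\le C2^{id}m$. Lemma 3.2 gives
$$\sigma(\hat M_j^{(i)})^2\le\frac Cm\quad(j\le r),\qquad\sigma(\hat M_{r+1}^{(0)})^2\le\frac{C2^{J_1d}}m,\qquad\sigma(\hat M_{r+2}^{(0)})^2\le\frac{CJ_2^2\,2^{J_2d}}m.$$
The last two quantities are at most $CN^U/m$, because either $U=J_2=0$ or $U^2<U$.

*Variance of the recursion.* The vectors $e_k=\sum_j(\hat M_j^{(k)}-M_j)\hat v_{k-j}$ are martingale differences in $V_\ell$, and
$$\hat v_i=F_i\mathbf 1_B+\sum_{k=1}^iF_{i-k}e_k.$$
Put $b_i=\max_{k\le i}\mathbb E\|\hat v_k\|^2$. Conditioning on the earlier groups gives $\mathbb E\langle u,e_k\rangle^2\le C\|u\|^2b_{k-1}/m$ for every fixed $u$. Summing over an orthonormal basis of $V_\ell$ gives
$$\mathbb E\|e_k\|^2\le CNb_{k-1}/m\le Cb_{k-1}/t.$$
By orthogonality of martingale differences, $b_i\le C+(C/t)\sum_{k<i}b_k$. The discrete Gronwall inequality yields $b_t\le C$. Therefore, for $i\le t$,
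$$\mathbb E\|\hat v_i\|^2\le C,\qquad\operatorname{Var}\langle u,\hat v_i\rangle\le C\|u\|^2t/m\le C\|u\|^2/N.\tag{3.6}$$
The same bounds hold for $\hat u_i/\|\mu\|$.

The three factors of $\langle\hat u_i,\hat M_j^{(0)}\hat v_k\rangle$ are independent. Its conditional variance given $\hat u_i,\hat v_k$ has mean at most $C\|\mu\|^2N^U/m$. Its conditional mean is $\langle\hat u_i,\tilde M_j\hat v_k\rangle$, which has variance at most $C\|\mu\|^2/N$ by (3.6). Thus each of the at most $2t+1$ terms in (3.5) has variance at most $C\|\mu\|^2N^{U-1}=C\|\mu\|^2N^{-2\rho}$. Together with the bias, this gives
$$\big(\mathbb E|\hat\theta_t-\theta_t|^2\big)^{1/2}\le C\|\mu\|t^2N^{-\rho}\le C\|\mu\|t^3n^{-\rho}.$$

*Summation over $t$.* So far, Lemma 3.1(a) has been used only in the form $\|K^i\|\le C$. This bound, and parts (b) and (c), also hold for the operator $K/\gamma$ and the statistics $\gamma^{-j}Y_j$. The constants are uniform because $\gamma\ge1/2$, and we choose $c_*$ for these constants. The rescaling multiplies both $\theta_t$ and $\hat\theta_t$ by $\gamma^{-t}$. Hence
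$$\big(\mathbb E|\hat\theta_t-\theta_t|^2\big)^{1/2}\le C\|\mu\|\,\gamma^tt^3n^{-\rho}.$$
This inequality also holds when $t^3n^{-\rho}>c_*$, since then $\hat\theta_t=0$ and $|\theta_t|\le C\|\mu\|\gamma^t$. Minkowski's inequality and $\sum_{t\le T}t^3\gamma^t\le C\min\{T,\tau(f)\}^4$ complete the proof. ∎

*Remark 3.5.* The algorithm does not need $\tau(f)$, and $A,B$ need no regularity. The median of independent copies gives the usual confidence statement. For $0<\vartheta<1/2$, the error bound holds with probability $1-\vartheta$ after $n$ is replaced by $n/\log(1/\vartheta)$.

For the running example, Theorem 3.4 gives the exponent $\min\{1/2,(r+3)/(d+4)\}$ when $g$ is Lipschitz, and $\min\{1/2,(r+1)/(d+2)\}$ when $g$ is only measurable.

## 4 Construction of Indistinguishable Systems

We now show that $\rho$ cannot be improved. The following conditions are in force throughout this section.

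**Assumption 2.** The interior of $A$ has positive initial probability, and $B$ and $O$ have non-empty interiors. Moreover, $r<T\le\infty$ and $\bar\tau\ge1+\lceil2/|B\cup O|\rceil$.

The idea is to hide a sign in a correlation that is carried through $r+1$ consecutive transitions. No sampled trajectory contains all of them. The sign can only be recovered by joining trajectories that pass close to each other. With a perturbation at one spatial scale, a single close encounter carries information about it. We superpose many scales so that this information cancels exactly, unless the product of the distances at the joins is very small.

### 4.1 Multi-scale Perturbation of the Uniform Kernel

Choose pairwise disjoint cubes $\Omega_{j,b}=z_{j,b}+(0,l_0)^d$, for $0\le j\le r+1$ and $b=\pm1$, such that
$$\Omega_{0,+}\subset A,\qquad\Omega_{j,\pm}\subset A\ \ (1\le j\le r),\qquad\Omega_{r+1,+}\subset B,\qquad\Omega_{0,-},\,\Omega_{r+1,-}\subset O.$$
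By Assumption 2, we can arrange that $\int\mu(z_{0,+}+u)\chi(u)\,du>0$ for some $\chi\in C_c^\infty((0,l_0)^d)$ with $0\le\chi\le1$. Put $\bar\chi=\int\chi$. A point $z_{j,b}+u\in\Omega_{j,b}$ has *layer* $j$, *sign* $b$ and *position* $u$. Layers $1,\dots,r$ are called *inner*.

Until Theorem 4.4, assume $\rho<1/2$, so that $U>0$. Fix an integer $J\ge1$, and set
$$\eta=U/J,\qquad\eta'=r(\alpha+\beta)\eta/d,\qquad D_0=\lceil2/\eta\rceil,\qquad D=rD_0.$$
Take $J$ large enough that $\rho+\eta'<1/2$. Constants may now depend on $J$ and on all fixed problem data, but not on $n$. The spatial scales are
$$h=n^{-1/d},\qquad q=n^{-\eta/d},\qquad h_k=hq^k\quad(k\ge1).$$

For $\boldsymbol k\in\{1,2,\dots\}^r$ with coordinate sum $|\boldsymbol k|$, define the Smolyak coefficient
$$c_{\boldsymbol k}:=[z^{J+r-1}]\ z^{|\boldsymbol k|}(1-z)^{r-1}.$$
It vanishes unless $J\le|\boldsymbol k|<J+r$.

**Lemma 4.1.** *We have $\sum_{\boldsymbol k}c_{\boldsymbol k}=1$. Let $S\subseteq\{1,\dots,r\}$ be non-empty and fix $(k_j)_{j\in S}$. Then the sum of $c_{\boldsymbol k}$ over the remaining coordinates is zero unless $J\le\sum_{j\in S}k_j<J+r$.*

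*Proof.* Summing over a coordinate replaces $z^{k_j}$ by $z/(1-z)$. The sum in question is therefore
$$[z^{J+|S|-1}]\ z^{\sum_{j\in S}k_j}(1-z)^{|S|-1}.$$
For $S\ne\emptyset$, the last factor is a polynomial of degree $|S|-1$, which gives the stated range. For $S=\emptyset$, the expression is $[z^{J-1}](1-z)^{-1}=1$. ∎

We need three more ingredients.

- Let $\pi_1,\dots,\pi_D$ solve the non-singular Vandermonde system
$$\sum_{\nu=1}^D\pi_\nu\nu^i=\mathbf 1\{i=r\}\qquad(1\le i\le D).\tag{4.1}$$
- Let $\zeta$ be a finitely supported random variable with the moments of a standard Gaussian up to order $2D$. Gauss–Hermite quadrature provides one.
- Let $\omega\in C_c^\infty((-1,1)^d)$ satisfy $\sum_{z\in\mathbb Z^d}\omega(u-z)^2=1$ for all $u$.

A *channel* is a pair $\kappa=(\boldsymbol k,\nu)$ with $J\le|\boldsymbol k|<J+r$ and $1\le\nu\le D$. The number of channels does not depend on $n$. Using independent copies of $\zeta$, define for each channel and inner layer
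$$\xi_{\kappa,j}(u):=\sum_{z\in\mathbb Z^d}\zeta_{\kappa,j,z}\,\omega(u/h_{k_j}-z).$$
Put $\xi_{\kappa,0}=\xi_{\kappa,r+1}=1$. The inner fields are independent, centered and uniformly bounded. The covariance $\Gamma_k$ of a field at scale $h_k$ satisfies
$$\Gamma_k(u,u)=1,\qquad|\Gamma_k|\le1,\qquad\Gamma_k(u,u')=0\ \text{ if }\|u-u'\|_\infty\ge2h_k.\tag{4.2}$$

Define $g_{\kappa,j}(z_{j,b}+u)=b\,\chi(u)\xi_{\kappa,j}(u)$ on layer $j$, and $g_{\kappa,j}=0$ elsewhere. Each $g_{\kappa,j}$ has integral zero. The two random CoDFs are
$$f^\pm(y|x):=1+\sum_\kappa\sum_{j=0}^ra_{\kappa,j}\,g_{\kappa,j}(x)\,g_{\kappa,j+1}(y),$$
where, for a small constant $a>0$,
$$\begin{aligned}a_{\kappa,0}&=\pm a\,\pi_\nu c_{\boldsymbol k}\,h_{k_1}^\beta\,q^{(\alpha+\beta)(J+r-|\boldsymbol k|)},\\a_{\kappa,j}&=a\nu\,h^\lambda q^{\alpha k_j+\beta k_{j+1}}\qquad(1\le j<r),\\a_{\kappa,r}&=a\nu\,h_{k_r}^\alpha.\end{aligned}$$
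Only $a_{\kappa,0}$ depends on the hypothesis $\pm$. By the equality case of (2.2),
$$\prod_{j=0}^ra_{\kappa,j}=\pm\epsilon\,\pi_\nu\nu^rc_{\boldsymbol k},\qquad\epsilon:=a^{r+1}h^sq^{(\alpha+\beta)(J+r)}=a^{r+1}n^{-\rho-\eta'}.\tag{4.3}$$

### 4.2 Separation of the Satisfaction Probabilities

**Lemma 4.2.** *For small $a$, every realization of $f^\pm$ belongs to $\mathcal F$ and has $\tau(f^\pm)\le\bar\tau$. Let $p^0$ be the satisfaction probability for $f\equiv1$. Then $\pm(p_T(f^\pm)-p^0)\ge c\epsilon$ with probability tending to one.*

*Proof.* Use the convention $h_{k_0}=h_{k_{r+1}}=1$. Derivatives of $g_{\kappa,j}$ of order $i$ are $O(h_{k_j}^{-i})$. Its Hölder constants of orders $\alpha$ and $\beta$ are therefore $O(h_{k_j}^{-\alpha})$ and $O(h_{k_j}^{-\beta})$. Moreover,
$$|a_{\kappa,j}|\le Ca\min\{h_{k_j}^\alpha,h_{k_{j+1}}^\beta\}.$$
For small $a$, it follows that $f^\pm\in\mathcal F$ and $|f^\pm-1|\le1/2$. Each step then ends outside $A$ with probability at least $|B\cup O|/2$, so $\tau(f^\pm)\le\bar\tau$.

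Let $g^+=\mathbf 1_Ag_{\kappa,0}\ge0$, which does not depend on $\kappa$. The placement of the cubes gives
$$K\mathbf 1_A=|A|\mathbf 1_A,\qquad Kg^+=\bar\chi\mathbf 1_A,\qquad K\mathbf 1_B=|B|\mathbf 1_A+\bar\chi\sum_\kappa a_{\kappa,r}g_{\kappa,r},$$
$$Kg_{\kappa',j}=\sum_\kappa a_{\kappa,j-1}\langle g_{\kappa,j},g_{\kappa',j}\rangle\,\mathbf 1_Ag_{\kappa,j-1}\qquad(1\le j\le r).$$
Thus $K^t\mathbf 1_B-|B||A|^{t-1}\mathbf 1_A$ is supported on layer $r+1-t$ for $1\le t\le r$. For $t\ge r+1$ it equals $\bar\chi\Delta K^{t-r-1}g^+$, where
$$\Delta:=\sum_{\kappa_0,\dots,\kappa_r}\ \prod_{j=0}^ra_{\kappa_j,j}\prod_{j=1}^r\langle g_{\kappa_{j-1},j},g_{\kappa_j,j}\rangle.$$
By (2.1),
$$p_T(f^\pm)-p^0=w_T\Delta+\Delta',$$
where $w_T\ge\bar\chi\langle\mu,g^+\rangle>0$ is a finite constant and $\Delta'$ collects the terms $t\le r$. The variable $\Delta'$ is a linear combination of the $\langle\mu,g_{\kappa,j}\rangle$, $1\le j\le r$, with bounded random coefficients. By (4.2) and $2|\mu(x)\mu(x')|\le\mu(x)^2+\mu(x')^2$,
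$$\mathbb E\langle\mu,g_{\kappa,j}\rangle^2\le C\|\mu\|^2h_1^d\le C/n.$$
Hence $\mathbb E|\Delta'|\le Cn^{-1/2}$.

Each inner product in $\Delta$ has the form $2\int\chi^2\xi_{\kappa,j}\xi_{\kappa',j}$. It is bounded and has mean $2\|\chi\|^2\mathbf 1\{\kappa=\kappa'\}$. Its variance is at most $Ch_1^d\le C/n$, because the integrand takes independent values at points $2h_1$ or more apart. Replace these inner products by their means one at a time, and use (4.1), (4.3) and Lemma 4.1. This gives
$$\mathbb E\big|\Delta\mp(2\|\chi\|^2)^r\epsilon\big|\le Cn^{-1/2}.$$
Since $n^{-1/2}=o(\epsilon)$, Markov's inequality finishes the proof. ∎

### 4.3 Closeness of the Data Distributions

Let $\mathbb P^\pm$ be the law of the data under $f^\pm$, averaged over the variables $\zeta$.

**Lemma 4.3.** *The total variation distance between $\mathbb P^+$ and $\mathbb P^-$ tends to zero.*

*Proof.* **Step 1: the likelihood.** A *site* is one of the $n(r+1)$ pairs consisting of a trajectory index and a time. The *skeleton* of the data records the layer and position of each site whose state lies in a layer, and the full state of every other site. It omits only the signs.

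An *edge of type $j$* is a pair of consecutive sites of one trajectory, the first in layer $j$ and the second in layer $j+1$. For such an edge $e$, with positions $u,u'$, let $Z_e$ be the product of its two signs, and put
$$\phi_e=\chi(u)\chi(u')\sum_\kappa a_{\kappa,j}\,\xi_{\kappa,j}(u)\,\xi_{\kappa,j+1}(u').$$
Then $|\phi_e|\le1/2$. The likelihood ratio of $f^\pm$ against $f\equiv1$ is $\prod_e(1+Z_e\phi_e)$.

Under $f\equiv1$, all states are independent and uniform. Given the skeleton, the $Z_e$ are then independent uniform signs, since the edges form disjoint paths. The likelihood ratio thus has conditional mean one. It follows that the skeleton has the same law under every $f^\pm$ as under $f\equiv1$. Given the skeleton, the density of the signs under $\mathbb P^\pm$, relative to uniform signs, is
$$\Lambda^\pm=\mathbb E_\zeta\prod_e(1+Z_e\phi_e).$$

**Step 2: clusters.** Call two trajectories adjacent if they have sites in the same inner layer whose positions are at $\ell_\infty$-distance less than $2h_1$. A *cluster* is a connected component of this graph. Different clusters involve disjoint sets of variables $\zeta_{\kappa,j,z}$. Hence $\Lambda^\pm=\prod_{\mathcal C}\Lambda_{\mathcal C}^\pm$, with one probability density for each cluster $\mathcal C$.

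Given the skeleton of one trajectory, another is adjacent to it with probability at most $Ch_1^d=Cn^{-1-\eta}$. A cluster with more than $D_0$ trajectories contains a tree on $D_0+1$ of them. A union bound over such trees shows that this happens with probability at most
$$Cn^{D_0+1}n^{-(1+\eta)D_0}\le C/n.\tag{4.4}$$
Outside this event, every cluster has at most $D$ edges.

**Step 3: bridges.** A *chain* is a sequence of edges $e_0,\dots,e_r$ in which $e_j$ has type $j$. For $1\le j\le r$, let $u_j$ and $u_j'$ be the positions of the last site of $e_{j-1}$ and the first site of $e_j$. Let $S$ be the set of $j$ for which these two sites differ. Since a trajectory has only $r$ transitions, **$S$ is non-empty**.

The chain is a *bridge* if there are integers $k_j\ge1$, $j\in S$, such that
$$J\le\sum_{j\in S}k_j<J+r\qquad\text{and}\qquad\|u_j-u_j'\|_\infty<2h_{k_j}\quad\text{for all }j\in S.$$
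For given $S$, a chain consists of $|S|+1$ pieces of trajectories, so its sites can be chosen in at most $Cn^{|S|+1}$ ways. The $2|S|$ sites at the joins are distinct, because different joins lie in different layers. For given $(k_j)_{j\in S}$, the distance conditions therefore have probability at most $C\prod_{j\in S}h_{k_j}^d\le Cn^{-|S|-\eta J}$. The number $N_{\rm br}$ of bridges thus satisfies
$$\mathbb EN_{\rm br}\le Cn^{1-U}=Cn^{2\rho}.\tag{4.5}$$

**Step 4: cancellation.** We claim that every cluster with at most $D$ edges satisfies
$$|\Lambda_{\mathcal C}^+-\Lambda_{\mathcal C}^-|\le C\epsilon\,\mathbf 1\{\mathcal C\text{ contains a bridge}\}.\tag{4.6}$$
After expanding the product in $\Lambda^\pm_{\mathcal C}$, it suffices to prove this bound for each moment $\mathbb E_\zeta\prod_{e\in\mathcal E}\phi_e$, where $\mathcal E$ is a set of edges of $\mathcal C$.

The product $\prod_{e\in\mathcal E}\phi_e$ has degree at most $2D$ in the variables $\zeta$. Its expectation is therefore unchanged if they are replaced by standard Gaussians. We use the Isserlis–Wick formula [19]: the expectation of a product of centered jointly Gaussian variables is the sum, over all pairings of the factors, of the products of the covariances of the pairs.

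Here there is one Gaussian factor for each end of an edge that lies in an inner layer. A pair contributes only if its two ends have the same layer and the same channel. A pairing within layers glues the edges of $\mathcal E$ into paths and cycles, and the channel must be constant on each. Up to cutoff factors $\chi$, which are the same under both hypotheses, the moment is thus
$$\sum_{\text{pairings}}\ \prod_{\text{paths and cycles }\mathfrak p}\operatorname{wt}(\mathfrak p),\qquad\operatorname{wt}(\mathfrak p)=\sum_\kappa\ \prod_{e\in\mathfrak p}a_{\kappa,\operatorname{type}(e)}\prod_{\text{pairs in }\mathfrak p}\Gamma_{k_j}(u,u').$$
In the last product, $j$ is the layer of the pair and $u,u'$ are its positions. The number of pairings and all weights are bounded by $C$.

Only edges of types $0$ and $r$ have an unpaired end, so these occur exactly at the ends of paths. A weight involving zero or two edges of type $0$ is the same under both hypotheses. It remains to consider a path $\mathfrak p$ from layer $0$ to layer $r+1$.

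If this path has $i+1$ edges, then $1\le i\le D$, and $\nu$ enters its weight only through the factor $\pi_\nu\nu^i$. By (4.1), the weight is zero unless $i=r$. In that case the path never moves back a layer, so it is a chain. For $j\notin S$, the two paired ends are the same site, and their covariance is $1$ at every scale. By (4.3),
$$\operatorname{wt}(\mathfrak p)=\pm\epsilon\sum_{\boldsymbol k}c_{\boldsymbol k}\prod_{j\in S}\Gamma_{k_j}(u_j,u_j').$$
This is $O(\epsilon)$. Now sum first over the coordinates outside $S$. Lemma 4.1 and (4.2) show that the weight is zero unless the chain is a bridge. This proves (4.6).

**Step 5: conclusion.** Fix a skeleton outside the event in (4.4). Then $\Lambda_{\mathcal C}^-\ge2^{-D}$ for every cluster. By (4.6), the $\chi^2$-divergence of the two laws on a cluster is at most $C\epsilon^2$ if it contains a bridge, and is zero otherwise. The same holds for the Kullback–Leibler divergence, which adds over clusters. Pinsker's inequality, Jensen's inequality and (4.5) give
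$$\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le\frac Cn+C\epsilon\sqrt{\mathbb EN_{\rm br}}\le\frac Cn+Cn^{-\eta'}\to0.\qquad∎$$

**Theorem 4.4 (Lower bound).** *Suppose that Assumption 2 holds. Then $\mathcal R_n\ge cn^{-1/2}$. If $\rho<1/2$, then for every $\varepsilon>0$ we have $\mathcal R_n\ge n^{-\rho-\varepsilon}$ for all large $n$.*

*Proof.* Let $\rho<1/2$, and take $J$ so large that also $\eta'<\varepsilon$. For any estimator, Lemma 4.3 gives
$$\mathbb P^+(\hat p\le p^0)+\mathbb P^-(\hat p>p^0)\ge1-o(1).$$
By Lemma 4.2, under one of the two priors the error is at least $c\epsilon$ with probability at least $1/2-o(1)$. Hence $\mathcal R_n\ge c'n^{-\rho-\eta'}$ for large $n$, which proves the second claim.

For the first claim, use the deterministic function $g$ that equals $b\chi(u)$ on layer $r+1$ and zero elsewhere. Put $f^\pm(y|x)=1\pm an^{-1/2}g(y)$, which is admissible for small $a$. Then
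$$\theta_t=\langle\mu,\mathbf 1_A\rangle|A|^{t-1}\big(|B|\pm a\bar\chi n^{-1/2}\big),$$
so the two satisfaction probabilities differ by at least $cn^{-1/2}$. The Kullback–Leibler divergence of the data is at most $Ca^2$. For small $a$, Pinsker's inequality and the same testing argument apply. ∎

Theorems 3.4 and 4.4 together solve the Main Problem.

**Corollary 4.5.** *Under Assumption 2, $\mathcal R_n=n^{-\rho+o(1)}$. Moreover, $\mathcal R_n=O(n^{-1/2})$ if and only if*
$$r\max\{\alpha,\beta\}+\min\{\alpha,\beta\}\ge d/2.$$

## 5 Case Studies

The following examples evaluate the theorems on two classes used in formal verification. They are analytical, and no simulations are reported.

**Example 5.1 (Lipschitz kernels).** For $(\alpha,\beta)=(1,0)$, accuracy $\varepsilon$ takes $\varepsilon^{-\max\{2,(d+2)/(r+1)\}+o(1)}$ sampled transitions. In dimension $d=10$, and up to the $o(1)$ term, this gives:

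| Trajectory length $r$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Transitions needed | $\varepsilon^{-6}$ | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ | $\varepsilon^{-12/5}$ | $\varepsilon^{-2}$ |

The exponents are the same for $T=r+1$ and for $T=\infty$. Although the system is Markov, transitions arranged in short trajectories are polynomially more informative than the same number of independent transitions.

**Example 5.2 (The class of [1]).** Assumption 1 of [1] bounds $f$ and its derivatives $\partial_{y_j}^2f$, $\partial_{x_i}^2f$, $\partial_{x_i}\partial_{y_j}^2f$ and $\partial_{x_i}\partial_{x_j}^2f$. On $\mathcal S\times\mathcal S$, Theorem 3.4 applies with $(\alpha,\beta)=(3,2)$.

The lower bound also holds within this smaller class. Indeed, the amplitudes in Section 4.1 then satisfy
$$|a_{\kappa,j}|\le Ca\min\{h_{k_j}^3,\ h_{k_j}h_{k_{j+1}}^2\},$$
so all the listed derivatives of $f^\pm$ are $O(a)$. For any density bound $C_f>1$ and any positive derivative bounds, the minimax exponent is therefore
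$$\rho=\min\Big\{\frac12,\ \frac{3r+7}{d+10}\Big\}.$$
The rate $n^{-1/2}$ is attainable exactly when $d\le6r+4$. For $d=16$, the optimal exponent is $5/13$ with one-step data and $1/2$ with two-step data. The exponent stated in [1] is $1/19$, before the discretization error is added.

## 6 Conclusions

We determined the minimax exponent for verifying until specifications of unknown smooth stochastic systems from trajectories of a given length. It grows linearly with the length until it reaches $1/2$. The critical length depends on the dimension and the smoothness, and not on the horizon.

The results concern a fixed policy and do not cover synthesis. We have not optimized the dependence on the horizon or the dimension-dependent constants. Two further questions are the exact subpolynomial factor when $\rho<1/2$, and the exponent when the generator may be called in $r$ adaptive rounds instead of along trajectories.

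## A Supplementary of Sections 3 and 4

Temporal logic formulas are often evaluated at a single state. The exponent is the same in that case, provided the generator can also be started there.

**Proposition A.1.** *Let the initial state be a fixed $x_0\in A$, and let the data contain $n$ further independent trajectories of $r$ steps started at $x_0$. Then Theorem 3.4 holds with $\|\mu\|$ replaced by $1$. Theorem 4.4 holds under Assumption 2, whose first condition now says that $x_0$ is an interior point of $A$.*

*Proof.* For the upper bound, adjoin to $\mathcal S$ a point $\star$ of mass one, to which the chain never returns. Put $Kv(\star)=\int_{\mathcal S}f(y|x_0)v(y)\,dy$ and $\mu=\mathbf 1_\star$. Then (2.1) holds. The proofs of Lemma 3.1(a) and (b) carry over, since $\mathbf 1_\star\in V_\ell$ and $f(\cdot|x_0)$ is $\beta$-smooth in each coordinate. For (c), pair each uniformly started trajectory with one started at $x_0$, read the first state of the latter as $\star$, and add their two statistics $Y_j$. The rest of Section 3 uses only Lemma 3.1.

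For the lower bound, choose $\Omega_{0,+}$ and $\chi$ so that $g^+(x_0)>0$. Lemma 4.2 holds with evaluation at $x_0$ in place of integration against $\mu$, and now $\Delta'=0$. In Lemma 4.3, the only new feature is that some initial sites are deterministic and lie in layer $0$. The $Z_e$ remain independent and uniform under $f\equiv1$, because the last site of each edge has a fresh uniform sign. The counts of clusters and bridges involve only positions in inner layers, so they change only by constants. The two-point argument is unchanged. ∎

The next statement follows from a standard two-point argument. It shows that longer trajectories do not improve the exponent for the LC.

**Proposition A.2.** *Fix $r$, and consider the class of Example 5.2. Every estimator of $L(f)=\max_i\sup|\partial_{x_i}f|$ from $n$ uniformly started trajectories of $r$ steps has worst-case root mean square error at least $cn^{-1/(d+3)}$.*

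*Proof.* Take a non-zero $g\in C_c^\infty((0,1)^d)$ with $\int g=0$, and let $h=n^{-1/(2d+6)}$. Compare $f_0\equiv1$ with $f_1(y|x)=1+ah^3g(x/h)g(y/h)$. For small $a$, both belong to the class, and both preserve the uniform distribution. The Kullback–Leibler divergence of the data under $f_1$ from the data under $f_0$ is therefore at most
$$nr\,a^2h^{6+2d}\|g\|^4=ra^2\|g\|^4.$$
On the other hand, $L(f_1)-L(f_0)\ge cah^2=can^{-1/(d+3)}$. For small $a$, Pinsker's inequality and the testing argument of Theorem 4.4 give the claim. ∎
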